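\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QCL}{Q_{\mathrm{CL}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Limits of Tree and Sparse Approximations for\\ Multivariate Phase Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise graphical models on the torus describe phase relationships among oscillators, and they are usually fitted on a tree or a sparse graph. This paper determines how much log-likelihood those restrictions can cost. Call a model \emph{unfrustrated} if its phase offsets are those of a single wave. For any data on $p$ oscillators with no perfectly locked pair, no unfrustrated model, whatever its graph and couplings, improves on the von Mises Chow--Liu tree of Perley and Coleman by more than $c^*(p-1)$ nats per observation. The constant $c^*\approx0.354$ is explicit and cannot be lowered. With $m\ge p-1$ edges the gap can be reduced to $3p^2/m$. This rate is optimal: for $p\le m\le p^2/200$, some unfrustrated model has relative entropy at least $p^2/(10m)$ from every phase model with $m$ edges. Frustration changes the answer. We construct models with couplings at most $\beta$ on which every phase model with $m$ edges loses at least $\frac12(p-2-\sqrt{2m})\log\beta-O_p(1)$ nats as $\beta\to\infty$, whereas the empty graph never loses more than $\frac12(p-1)\log\beta+O_p(1)$.
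\end{abstract}

\section{Introduction}

Traveling waves in the cortex and other tissues are recorded as vectors of phases, one for each sensor \cite{muller}. A standard probabilistic description gives each interacting pair of oscillators a coupling strength and a preferred phase offset \cite{cadieu}. It belongs to the family of torus graphs \cite{klein}, which are now fitted to very large arrays \cite{goffinet}. Perley and Coleman \cite{perley} proposed two ways to fit it. One is a Chow--Liu tree \cite{chowliu} with von Mises edges. The other is interaction screening \cite{vuffray}, which targets sparse graphs. In their simulations the tree is much faster, while the graph with cycles classifies waves better. They suggest that the reason may be the freedom of the offsets to disagree around a cycle. In statistical physics this disagreement is called frustration.

Their work does not bound the distance from either approximation to the full model. This leaves two questions:
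\begin{enumerate}
\item By how much can a phase model with cycles improve on the Chow--Liu tree?
\item How much of that improvement can be obtained with a given number of edges?
\end{enumerate}

The closest work on the first question concerns totally positive Gaussian models. Lauritzen, Uhler and Zwiernik \cite{luz} show that the single-linkage matrix of a maximum spanning tree is dual feasible for maximum likelihood in that class. We use the same form of certificate. On the torus, a matrix is not enough: we must build a distribution that attains its correlations and has the right entropy.

Approaches to the second question come from graph sparsification. Using the sparsifiers of Batson, Spielman and Srivastava \cite{bss}, Echave-Sustaeta Rodr\'iguez, Abiad and R\"ottger obtain relative entropy $O(p^2/m)$ with $m$ edges for totally positive Gaussian models \cite{ear1}; they treat Laplacian Gaussian models in \cite{ear2}. Their argument relies on the determinant formula for Gaussian relative entropy, which is not available for phases. Sparsification has also been studied for determinants \cite{durfee}, for sampling Ising models \cite{feng}, and for Kuramoto dynamics \cite{fitz}. We know of no earlier answer to either question for phase distributions.

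In this work, we show that both answers depend on frustration. Suppose that no pair of oscillators is perfectly locked. Then no unfrustrated model beats the Chow--Liu tree by more than a constant $c^*$ per oscillator, and we identify the best constant (Theorem~\ref{thm:tree}). With $m\ge p-1$ edges one can come within $3p^2/m$ of every unfrustrated model (Theorem~\ref{thm:upper}). For $p\le m\le p^2/200$ this is optimal up to a constant factor, even if the sparse model may be frustrated (Theorem~\ref{thm:lower}). The two upper bounds involve neither the degree nor the coupling strength, and the data need not follow the model. For frustrated targets, on the other hand, the loss of every sufficiently sparse model can be unbounded at fixed $p$ (Theorem~\ref{thm:frustrated}).

In Section~\ref{sec:model}, we set up the model and prove two basic estimates. In Section~\ref{sec:tree}, we treat trees. In Section~\ref{sec:sparse}, we prove the upper and lower bounds for general sparse graphs. In Section~\ref{sec:examples}, we construct the frustrated examples. In Section~\ref{sec:discussion}, we discuss consequences and limitations.

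\section{Statistical Modeling of Waves and Frustration}\label{sec:model}

\subsection{Preliminaries}

Angles are taken modulo $2\pi$, and logarithms are natural. We write $U$ for the uniform distribution on $[-\pi,\pi)^p$, where $p\ge2$, and $D(\cdot\|\cdot)$ for relative entropy. For a pair $e=(i,j)$ we put $\Delta_e=Y_j-Y_i$. We often use the Gibbs variational inequality: for every distribution $R$ and bounded function $H$,
\begin{equation}\label{eq:gibbs}
\E_R H-\log\E_U e^H\le D(R\|U).
\end{equation}

\begin{definition}[Phase-Locking Value]
The phase-locking value of a pair $e$ under a distribution $P$ is $\rho_e=|\E_Pe^{\ii\Delta_e}|$. We call $P$ \emph{nondegenerate} if $\rho_{ij}<1$ for all $i\ne j$.
\end{definition}

\begin{definition}[Likelihood Gain]
If $Q$ has a positive continuous density, its gain on $P$ is
\[
L_P(Q)=\E_P\log\frac{dQ}{dU}.
\]
\end{definition}

Here $P$ may be an empirical distribution. In that case $L_P(Q)$ is the average log-likelihood, up to a constant. If $D(P\|U)$ is finite, then
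\begin{equation}\label{eq:gain}
D(P\|Q)=D(P\|U)-L_P(Q).
\end{equation}

\begin{definition}[Von Mises Functions]
Let $I_0,I_1$ be the modified Bessel functions, let $A=I_1/I_0$, and let $K:[0,1)\to[0,\infty)$ be the inverse of $A$. Let $\nu_r$ be the von Mises law with density proportional to $e^{K(r)\cos y}$, so that its mean cosine is $r$. Its relative entropy from the uniform law on the circle is
\[
J(r)=rK(r)-\log I_0(K(r)).
\]
\end{definition}

We have $J'=K$. Also, $A'(\kappa)=1-A(\kappa)^2-A(\kappa)/\kappa$ is the variance of the cosine at concentration $\kappa$.

\subsection{Unfrustrated Phase Models}

\begin{definition}[Phase Model]
A phase model \cite{cadieu,perley} is a distribution $Q$ with
\begin{equation}\label{eq:model}
\frac{dQ}{dU}(y)=\frac1Z\exp\Big(\sum_{i<j}\kappa_{ij}\cos(y_j-y_i-\mu_{ij})\Big),\qquad\kappa_{ij}\ge0.
\end{equation}
Its edges are the pairs with $\kappa_{ij}>0$. It is \emph{unfrustrated} if there are angles $\psi_1,\dots,\psi_p$ with $\mu_{ij}=\psi_j-\psi_i$ on every edge. It is \emph{aligned} if all offsets are zero.
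\end{definition}

The profile $\psi$ is arbitrary, so it can describe a plane, rotating or diverging wave. Every model on a tree is unfrustrated. The substitution $y\mapsto y-\psi$ turns an unfrustrated model into an aligned one with the same $Z$. The density of an aligned model is even, and expanding the exponential shows that its Fourier coefficients are nonnegative. In an aligned model, therefore, $\E e^{\ii\Delta_e}=\E\cos\Delta_e=\rho_e$.

\begin{definition}[Uniformly Coupled Wave]
For $0<r<1$, let $P_{p,r}$ be the aligned model on the complete graph whose couplings are all equal and are chosen so that $\rho_{ij}=r^2$ for $i\neq j$.
\end{definition}

This choice is possible because $\rho_{ij}$ increases continuously from $0$ to $1$ with the common coupling.

\subsection{Useful Properties of the Model}

The product formula $I_0(t)=\prod_n(1+t^2/j_n^2)$, with $j_n$ real, shows that $u\mapsto\log I_0(\sqrt u)$ is concave. Hence $A(\kappa)\le\kappa/2$, and for $\kappa=K(r)>0$,
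\begin{equation}\label{eq:tangent}
\log I_0(t)\le\log I_0(\kappa)+\frac r{2\kappa}(t^2-\kappa^2).
\end{equation}
We also use the inequality $A(\kappa)\ge\kappa/(\frac12+\sqrt{\kappa^2+9/4})$ of Amos \cite{amos}.

\begin{lemma}\label{lem:bessel}
We have $2r\le K(r)\le 2r/(1-r^2)$ and $A'\le3(1-A)^2$.
\end{lemma}

\begin{proof}
Put $w=A/\kappa\le1/2$. Rearranging Amos's inequality gives
\begin{equation}\label{eq:amos}
A'=1-A^2-w\le2w^2.
\end{equation}
Thus $1-A^2\le2w\le1$, which gives the bounds on $K$.

Let $\delta=1-A$ and $V=A'-3\delta^2$, so that $V(0)<0$. If $V$ has a zero, then $V'\ge0$ at the first one. At that point $w=2\delta(1-2\delta)>0$, and \eqref{eq:amos} gives $3\le8(1-2\delta)^2$. Hence $\delta<1/5$. Using $A''=(w^2-wA')/A-2AA'$, we find there that
\[
AV'=w^2-3w\delta^2-6A^2\delta^2+18A\delta^3=\delta^2(4\delta^2+8\delta-2)<0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:meanfield}
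Let $\varepsilon_{p,r}=1+\log\big(1+pr^2/(1-r^2)\big)$. Then $D(P_{p,r}\|U)\ge pJ(r)-\varepsilon_{p,r}$.
\end{lemma}

\begin{proof}
Let $S=\sum_je^{\ii Y_j}$, $\kappa=K(r)$ and $0<\eta<1$. Let $W\in\R^2$ have independent centered Gaussian coordinates of variance $\sigma^2=(1-\eta)\kappa/(rp)$. Then
\[
\E_Ue^{\sigma^2|S|^2/2}=\E\,I_0(|W|)^p\le\eta^{-1}I_0(\kappa)^pe^{-pr\kappa/2},
\]
where the equality follows from the Gaussian moment generating function and the inequality follows from \eqref{eq:tangent}. Under $P_{p,r}$ we have $\E|S|^2\ge p^2r^2$. So \eqref{eq:gibbs} gives
\[
D(P_{p,r}\|U)\ge pJ(r)-\eta pr\kappa/2+\log\eta.
\]
By Lemma~\ref{lem:bessel}, $r\kappa/2\le r^2/(1-r^2)$. Take $1/\eta=1+pr^2/(1-r^2)$.
\end{proof}

\section{Limits on Improving the Optimal Tree Approximation}\label{sec:tree}

\subsection{The Gain of the Chow--Liu Tree}

Let $P$ be nondegenerate. The method of \cite[Section 3]{perley} fits a von Mises law to each phase difference, which gives the pair $e$ the weight $J(\rho_e)$. It then selects a maximum spanning tree $T$. Call the resulting model $\QCL$. On a tree the edge differences are independent and $Z=\prod_eI_0(\kappa_e)$. Therefore $\QCL$ has the largest gain among phase models on trees, and
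\begin{equation}\label{eq:cl}
L_P(\QCL)=\sum_{e\in T}J(\rho_e).
\end{equation}
The constant in our bound is
\begin{equation}\label{eq:cstar}
c^*=\sup_{0\le r<1}\big[J(r)-J(r^2)\big].
\end{equation}
Lemma~\ref{lem:bessel} gives $J(r)-J(r^2)\le\log(1+r^2)$, so $c^*\le\log2$. Numerical evaluation gives $c^*\approx0.354$, attained near $r=0.85$. The proofs do not use this numerical value.

\subsection{A Hierarchical Comparison Distribution}

By \eqref{eq:gibbs}, we can bound the gain of all aligned models at once by exhibiting a high-entropy distribution in which every pair is at least as locked as in the data. We obtain it by placing one von Mises jump at a random height on each branch of a dendrogram.

\begin{lemma}\label{lem:hier}
For any $s_2,\dots,s_p\in[0,1)$ there is a distribution $R$ with
\[
D(R\|U)\le\sum_{k=2}^pJ(s_k),\qquad \E_R\cos(Y_j-Y_i)\ge\min_{i<k\le j}s_k^2\quad(i<j).
\]
\end{lemma}

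\begin{proof}
Put $s_1=0$. Let $\xi_k\sim\nu_{s_k}$ and let $\tau_k$ be uniform on $(s_k,1)$, all independent. Define random functions on $[0,1]$ by $B_0=0$ and
\[
B_k(t)=B_{k-1}(\min\{t,s_k\})+\xi_k\mathbf1\{t\ge\tau_k\}.
\]
Let $R$ be the law of the angles $Y_k=B_k(1)=B_{k-1}(s_k)+\xi_k$. Given $Y_1,\dots,Y_{k-1}$, the law of $Y_k$ is a mixture of rotations of $\nu_{s_k}$. Convexity and the chain rule for relative entropy give the first claim.

Next we show by induction on $k$ that
\begin{equation}\label{eq:increment}
\E\cos\big(B_k(t')-B_k(t)\big)\ge t/t',\qquad0\le t<t'\le1.
\end{equation}
This is clear for $k=0$. If $t'\le s_k$, the increment is that of $B_{k-1}$. If $t\ge s_k$, it equals $\xi_k$ with probability $(t'-t)/(1-s_k)$ and is zero otherwise. Its mean cosine is then $1-(t'-t)\ge t/t'$. If $t<s_k<t'$, split the increment at $s_k$. The two parts are independent and symmetric, so their mean cosines multiply. The product is at least $(t/s_k)(s_k/t')$, which proves \eqref{eq:increment}.

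Now fix $i<j$, and let $s=s_l$ be the smallest of $s_{i+1},\dots,s_j$. Steps $i+1,\dots,j$ do not change the value at $s$, so
\[
Y_j-Y_i=\big(B_j(1)-B_j(s)\big)-\big(B_i(1)-B_i(s)\big).
\]
By induction on $k=l,\dots,j$, the function $B_k(t)-B_k(s)$ on $[s,1]$ depends only on the $\xi_n,\tau_n$ with $l\le n\le k$. The second bracket depends only on indices $n\le i<l$. The brackets are thus independent and symmetric, and each has mean cosine at least $s$ by \eqref{eq:increment}.
\end{proof}

\subsection{The Sharp Constant}

\begin{theorem}\label{thm:tree}
For every nondegenerate $P$ and every unfrustrated phase model $Q$,
\begin{equation}\label{eq:treebound}
L_P(Q)\le\sum_{e\in T}J(\sqrt{\rho_e})\le L_P(\QCL)+c^*(p-1).
\end{equation}
In particular, $D(P\|\QCL)\le c^*(p-1)$ if $P$ is itself an unfrustrated phase model. The constant is best possible:
\[
\lim_{p\to\infty}\frac1p\sup_{P\text{ unfrustrated}}D(P\|\QCL)=c^*.
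\]
\end{theorem}

\begin{proof}
All maximum spanning trees have the same multiset of weights, so we may build $T$ by Prim's algorithm. Number the nodes in the order in which they are added. Let $s_k^2$ be the phase-locking value of the edge that adds node $k$. If $i<k\le j$, the pair $(i,j)$ was a candidate at step $k$, so $\rho_{ij}\le s_k^2$. The distribution $R$ of Lemma~\ref{lem:hier} therefore satisfies $\E_R\cos\Delta_e\ge\rho_e$ for every pair $e$. With $\kappa_e$ and $Z$ taken from $Q$,
\[
L_P(Q)\le\sum_e\kappa_e\rho_e-\log Z\le\E_R\sum_e\kappa_e\cos\Delta_e-\log Z\le D(R\|U),
\]
where the last step follows from \eqref{eq:gibbs}, because $Q$ has the same partition function as its aligned version. Lemma~\ref{lem:hier}, \eqref{eq:cl} and \eqref{eq:cstar} now give \eqref{eq:treebound}. Taking $Q=P$ gives the bound on relative entropy.

Finally, \eqref{eq:gain}, \eqref{eq:cl} and Lemma~\ref{lem:meanfield} give
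\[
D(P_{p,r}\|\QCL)\ge p\big[J(r)-J(r^2)\big]-\varepsilon_{p,r}.
\]
Divide by $p$, let $p\to\infty$, and take the supremum over $r$.
\end{proof}

\section{Sparse Approximation of the Full Graphical Model}\label{sec:sparse}

We now allow $m$ edges. For the upper bound we use backward elimination: refit the couplings, delete the least important edge, and repeat.

\subsection{Conditions for Controlling the Cost of Deleting Edges}

For an aligned model $Q$ and a pair $e$, put
\[
X_e=1-\cos\Delta_e,\qquad\delta_e=\E_QX_e,\qquad\ell_e=\kappa_e\delta_e.
\]
We call $\ell_e$ the \emph{leverage} of $e$, by analogy with weight times effective resistance in graph sparsification \cite{durfee}. We state two conditions and their consequence, and then verify them.

\begin{condition}\label{cond:var}
$\Var_Q(X_e)\le3\delta_e^2$ for every pair $e$.
\end{condition}

\begin{condition}\label{cond:foster}
$\sum_e\ell_e\le p$.
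\end{condition}

\begin{proposition}\label{prop:prune}
Suppose that every aligned model on $p$ nodes satisfies both conditions. Let $P$ be nondegenerate, $Q$ unfrustrated and $m>3p$ an integer. Then there is a phase model $Q'$ with at most $m$ edges, all of them edges of $Q$ with unchanged offsets, such that
\[
L_P(Q)-L_P(Q')\le\frac p2\log\frac m{m-3p}.
\]
\end{proposition}

\begin{proof}
After rotating the coordinates, we may assume that $Q$ is aligned. The aligned model with couplings $\kappa$ has gain
\[
L(\kappa)=\sum_e\kappa_e\E_P\cos\Delta_e-\log Z(\kappa).
\]
Choose $s<1$ with $s^2>\max_e\E_P\cos\Delta_e$. Applying \eqref{eq:gibbs} to $\nu_s^{\otimes p}$ gives $\log Z(\kappa)\ge s^2\sum_e\kappa_e-pJ(s)$. Hence $L$ attains its maximum over the nonnegative couplings supported on any given edge set. Passing to such a maximizer, which we call refitting, cannot decrease the gain.

Refit on the edges of $Q$, and suppose that the result $\widetilde Q$ has $k>m$ edges. By Condition~\ref{cond:foster}, one of its edges $e$ has leverage $\ell=\kappa_e\delta_e\le p/k<1/3$. Since $\kappa_e>0$, optimality gives $\E_P\cos\Delta_e=1-\delta_e$. Deleting $e$ therefore lowers the gain by
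\[
\Lambda(\kappa_e)-\kappa_e\delta_e,\qquad\text{where }\Lambda(t)=\log\E_{\widetilde Q}\,e^{tX_e}.
\]
For $0\le t\le\kappa_e$, tilting by $e^{tX_e}$ gives another aligned model. Condition~\ref{cond:var} then says that $\Lambda''\le3(\Lambda')^2$, so $\Lambda'(t)\le\delta_e/(1-3t\delta_e)$. It follows that
\[
\Lambda(\kappa_e)-\kappa_e\delta_e\le\int_0^{\kappa_e}\frac{3t\delta_e^2}{1-3\ell}\,dt=\frac{3\ell^2}{2(1-3\ell)}\le\frac{3p^2}{2k(k-3p)}.
\]
Refit on the remaining edges, and repeat until at most $m$ are left. Each value of $k$ occurs at most once, so the total loss is at most
\[
\int_m^\infty\frac{3p^2\,dk}{2k(k-3p)}=\frac p2\log\frac m{m-3p}.\qedhere
\]
\end{proof}

\subsection{Controlling the Distribution of Phase Differences}

A polynomial is \emph{stable} if it has no zero whose coordinates all lie in the open upper half-plane. Differentiating a stable polynomial, or setting one variable to a real number, gives a polynomial that is stable or identically zero \cite[Lemma 2.4]{wagner}. Extracting coefficients from a product of stable edge factors is a known technique for counting orientations \cite{cschweitzer}. Here it corresponds to integrating out oscillators. Part (b) below is a correlation inequality of a type familiar for plane rotators \cite{dunlop}; we include its proof.

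\begin{lemma}\label{lem:stable}
Consider an aligned model, a node $i$, and nodes $j,k\ne i$, possibly equal.
\begin{enumerate}
\item[(a)] The density of $\Delta=Y_j-Y_i$ is $g(\cos\Delta)$, where $\log g$ is concave on $[-1,1]$.
\item[(b)] $\E\cos(Y_j+Y_k-2Y_i)\le\rho_{ij}\rho_{ik}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $N>\max_e\kappa_e$, consider the density proportional to $\prod_e(1+\kappa_e\cos\Delta_e/N)^N$. It converges uniformly to the positive density of the model as $N\to\infty$, so it suffices to prove both claims for it. Define
\[
F_N(z)=\prod_{\text{edges }(a,b)}\Big(z_az_b+\frac{\kappa_{ab}}{2N}(z_a^2+z_b^2)\Big)^N.
\]
Each quadratic is a positive multiple of $(z_a+tz_b)(z_a+z_b/t)$, where $t>0$ solves $t+1/t=2N/\kappa_{ab}$. Thus $F_N$ is stable and has nonnegative coefficients.

Let $n_l$ be $N$ times the degree of node $l$. At $z_l=e^{\ii y_l}$, the function $F_N(z)\prod_lz_l^{-n_l}$ is proportional to our density. Set $z_i=1$. Since the density is even and invariant under a common rotation, there is a constant $C>0$ such that
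\begin{equation}\label{eq:coef}
\text{the coefficient of }\prod_{l\ne i}z_l^{n_l+a_l}\text{ equals }C\,\E\cos\Big(\sum_{l\ne i}a_l(Y_l-Y_i)\Big).
\end{equation}

For (a), differentiate $n_l$ times in $z_l$ and set $z_l=0$, for each $l\ne i,j$. The result is a positive multiple of $z_j^{n_j}g\big((z_j+z_j^{-1})/2\big)$, where now $g$ is a polynomial. The result is stable with nonnegative coefficients, so its zeros are real and nonpositive. Every zero of $g$ can be written as $(w+w^{-1})/2$ with $w\neq0$, and this $w$ must then be negative. So all zeros of $g$ lie in $(-\infty,-1]$, and $\log g$ is concave.

For (b), differentiate $n_l$ times in $z_l$ for every $l\ne i$, and then set $z_l=0$ for $l\ne i,j,k$. The result $F$ has $F(0)>0$ and is stable. As a function of $z_j$ it has no zeros in the upper half-plane when the other variable, if there is one, lies in that half-plane. Hence $\operatorname{Im}(\partial_jF/F)\le0$ when its variables lie in the upper half-plane. By continuity this also holds at $z_k=\ii\epsilon$ for small $\epsilon>0$, with $z_j=0$ if $j\ne k$. Since $F$ is real, letting $\epsilon\to0$ gives $\partial_k(\partial_jF/F)(0)\le0$, that is,
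\[
F(0)\,\partial_j\partial_kF(0)\le\partial_jF(0)\,\partial_kF(0).
\]
Now use \eqref{eq:coef}. If $j\ne k$, the factorials cancel and we obtain (b). If $j=k$, we obtain (b) with an additional factor $(n_j+1)/(n_j+2)<1$ on the right.
\end{proof}

\begin{lemma}\label{lem:var}
Every aligned model satisfies Condition~\ref{cond:var}.
\end{lemma}

\begin{proof}
Let $g(\cos\Delta)$ be the density of $\Delta_e$, and let $g_0(\cos\Delta)$ be that of $\nu_{\rho_e}$. Since $\log g_0$ is affine, Lemma~\ref{lem:stable}(a) shows that $\{g\ge g_0\}$ is an interval $[a,b]$. It is nonempty because both densities have mass one. Hence
\[
(c-a)(c-b)\big(g(c)-g_0(c)\big)\le0\qquad(-1\le c\le1).
\]
Put $c=\cos\Delta$ and integrate over $\Delta$. The two laws have the same mass and mean cosine, so only the quadratic term survives. Thus $\Var(X_e)\le A'(K(\rho_e))\le3(1-\rho_e)^2$, by Lemma~\ref{lem:bessel}.
\end{proof}

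\subsection{Controlling the Total Leverage}

\begin{lemma}\label{lem:foster}
Every aligned model satisfies Condition~\ref{cond:foster}.
\end{lemma}

\begin{proof}
Write $\kappa_{ji}=\kappa_{ij}$, $\kappa_{ii}=0$, $\rho_{ii}=1$ and $h_i=\sum_j\kappa_{ij}\rho_{ij}$. For $k\ne i$,
\begin{align}
\rho_{ik}&=\sum_j\kappa_{ij}\E\big[\sin(Y_i-Y_k)\sin(Y_i-Y_j)\big]\label{eq:ibp}\\
&=\frac12\sum_j\kappa_{ij}\big(\rho_{jk}-\E\cos(Y_j+Y_k-2Y_i)\big)\nonumber\\
&\ge\frac12\sum_j\kappa_{ij}\rho_{jk}-\frac12h_i\rho_{ik},\label{eq:ray}
\end{align}
where \eqref{eq:ibp} follows from integration by parts in $y_i$, and \eqref{eq:ray} follows from Lemma~\ref{lem:stable}(b). So $\sum_j\kappa_{ij}\rho_{jk}\le(2+h_i)\rho_{ik}$, and this is trivially true for $k=i$ as well. Sum over $k$ and put $v_i=\sum_k\rho_{ik}>0$ to obtain
\[
\sum_j\kappa_{ij}\,v_j/v_i\le2+h_i.
\]
Now sum over $i$ and use $v_j/v_i+v_i/v_j\ge2$. This gives $2\sum_e\kappa_e\le2p+2\sum_e\kappa_e\rho_e$.
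\end{proof}

This lemma plays the role of Foster's theorem for electrical networks. A Gaussian counterpart appears in \cite[Lemma 6.2]{cs}. On periodic nearest-neighbor lattices, the inequality also follows from the infrared bound \cite{fss}.

\subsection{Matching Edge Statistics with High Entropy}

For the lower bound, we need a distribution that agrees with $P_{p,r}$ in the sufficient statistics of a given sparse graph but has more entropy. The agreement must be exact, because the competing model may have arbitrary offsets. We use the following theorem of Csikv\'ari and Szegedy \cite[Theorem 1.1]{cs}: \emph{for every graph with at most $m$ edges and every $x\in[0,1)$, there is a positive definite matrix $\Sigma$ with unit diagonal, with $\Sigma_{ij}=x$ on every edge, and with $\det\Sigma\ge(1-x^2)^m$.}

\begin{lemma}\label{lem:match}
There are a function $\Gamma(s,x)$ on $[0,1)^2$, continuous in $s$, and a continuous function $b:[0,1)\to(0,1]$ with $b(0)=\pi/4$, such that
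\begin{equation}\label{eq:Gamma}
s^2+b(s)x\le\Gamma(s,x)\le s^2+x
\end{equation}
and the following holds. If $0<r<1$ and $\Gamma(s,x)=r^2$, then every phase model $Q$ with at most $m$ edges satisfies
\begin{equation}\label{eq:master}
D(P_{p,r}\|Q)\ge p(r^2-s^2)+m\log(1-x^2)-\varepsilon_{p,r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_s$ be the increasing bijection of $[-\pi,\pi]$ that carries the uniform law to $\nu_s$. It is odd and depends continuously on $s$. For a standard Gaussian $W=(W',W'')\in\R^2$, put $f_s(W)=\exp(\ii T_s(\arg W))$. Let $a_n(s)$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $f_s$, and define
\[
\Gamma(s,x)=\sum_{n\ge0}a_n(s)x^n,\qquad b(s)=a_1(s)=|\E W'f_s(W)|^2+|\E W''f_s(W)|^2.
\]
Both are continuous in $s$, since $f_s$ varies continuously in $L^2$. We have $a_0(s)=s^2$ and $\sum_na_n(s)=1$, which gives \eqref{eq:Gamma}. The imaginary part of $f_s(W)$ has the sign of $W''$, so $b(s)>0$. Also $b(0)=2(\E|W|/2)^2=\pi/4$.

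Take the matrix $\Sigma$ for the graph of $Q$. Let $(W'_i)$ and $(W''_i)$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $R$ be the law of the angles $Y_i=T_s(\arg W_i)$. Each has marginal $\nu_s$, so by data processing
\[
D(R\|U)=pJ(s)+D(R\|\nu_s^{\otimes p})\le pJ(s)-\log\det\Sigma\le pJ(s)-m\log(1-x^2).
\]
Mehler's formula gives $\E_Re^{\ii\Delta_e}=\Gamma(s,x)=r^2$ on every edge of $Q$. Therefore $L_{P_{p,r}}(Q)=L_R(Q)\le D(R\|U)$, by \eqref{eq:gibbs}. Finally, $s\le r$ by \eqref{eq:Gamma}, so $J(r)-J(s)\ge r^2-s^2$ by Lemma~\ref{lem:bessel}. Combining these facts with \eqref{eq:gain} and Lemma~\ref{lem:meanfield} gives \eqref{eq:master}.
\end{proof}

\subsection{Main Theoretical Results}

\begin{theorem}\label{thm:upper}
Let $P$ be nondegenerate, $Q$ an unfrustrated phase model, and $m\ge p-1$ an integer. There is an unfrustrated phase model $Q'$ with at most $m$ edges such that
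\[
L_P(Q)-L_P(Q')\le\frac{3p^2}m.
\]
In particular, every unfrustrated phase model $P$ has such an approximation with $D(P\|Q')\le3p^2/m$.
\end{theorem}

\begin{proof}
If $m<4p$, take $Q'=\QCL$. By Theorem~\ref{thm:tree}, the loss is at most $p\log2\le(4\log2)p^2/m$. If $m\ge4p$, apply Proposition~\ref{prop:prune}, whose hypotheses hold by Lemmas~\ref{lem:var} and~\ref{lem:foster}. Convexity gives $-\log(1-3t)\le4t\log4$ for $0\le t\le1/4$, so the loss is again at most $(4\log2)p^2/m$. Finally, $4\log2<3$.
\end{proof}

\begin{theorem}\label{thm:lower}
In both parts, $Q$ ranges over all phase models with at most $m$ edges, frustrated or not.
\begin{enumerate}
\item[(a)] If $p\le m\le p^2/200$, there is an $r\in(0,1)$ such that
\[
\inf_QD(P_{p,r}\|Q)\ge\frac{p^2}{10m}.
\]
\item[(b)] For every fixed $r\in(0,1)$ there is a $c(r)>0$ such that, for all $m\ge p$,
\[
\inf_QD(P_{p,r}\|Q)\ge c(r)\frac{p^2}m-\varepsilon_{p,r},\qquad\text{where }\varepsilon_{p,r}=O_r(\log p).
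\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), put $N=p^2/m\ge200$, $x=\pi p/(8m)$, $s=0$ and $r^2=\Gamma(0,x)$. Then $\pi x/4\le r^2\le x\le\pi/8$. Since $x^2<0.16$, we have $-\log(1-x^2)\le1.1x^2$. Also $pr^2/(1-r^2)\le px/(1-x)\le N$. So \eqref{eq:master} gives
\[
D(P_{p,r}\|Q)\ge\Big(\frac{\pi^2}{32}-\frac{1.1\pi^2}{64}\Big)N-1-\log(1+N)\ge0.138N-1-\log(1+N).
\]
For $N\ge200$ this is at least $N/10$.

For (b), put $b_0=\min_{0\le s\le r}b(s)>0$ and $x=b_0r^2p/(4m)\le r^2/4$. By \eqref{eq:Gamma}, $\Gamma(0,x)\le r^2\le\Gamma(r,x)$. Hence $\Gamma(s,x)=r^2$ for some $s\in[0,r]$, and then $r^2-s^2\ge b_0x$. So \eqref{eq:master} gives
\[
D(P_{p,r}\|Q)+\varepsilon_{p,r}\ge pb_0x-2mx^2\ge\frac{b_0^2r^2}8\cdot\frac{p^2}m.\qedhere
\]
\end{proof}

\section{Examples with Frustration}\label{sec:examples}

In this section $p$ is fixed, and $\beta$, an upper bound on the couplings, tends to infinity.

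\subsection{Chow--Liu on a Frustrated Triangle}

Take three nodes with all couplings equal to $\beta$ and all offsets equal to $\pi$. By symmetry, $\E e^{\ii\Delta_e}$ is real and is the same for the three pairs. It decreases from $0$ as $\beta$ grows, and it is at least $-1/2$ because $|\sum_je^{\ii Y_j}|^2\ge0$. So the Chow--Liu tree gains at most $2J(1/2)$. Meanwhile the model concentrates near a null set, so its relative entropy from $U$ tends to infinity. Thus a single frustrated cycle can make the loss of the tree unbounded.

\subsection{Models on Which Every Sparse Graph Fails}

As a benchmark, every phase model $P$ with couplings at most $\beta$, where $\beta\ge1$, satisfies
\begin{equation}\label{eq:benchmark}
D(P\|U)\le\frac{p-1}2\log\beta+O_p(1).
\end{equation}
Indeed, if $H$ is the exponent in \eqref{eq:model}, then $D(P\|U)\le\max H-\log Z$. The maximum is attained on a whole circle of common rotations. By Taylor's theorem, $H\ge\max H-O_p(1)$ within distance $\beta^{-1/2}$ of that circle, and this set has measure of order $\beta^{-(p-1)/2}$.

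The following models come close to \eqref{eq:benchmark}, yet sparse graphs gain only a bounded amount on them. Their mass concentrates on a manifold along which every small group of phases can move freely.

\begin{theorem}\label{thm:frustrated}
Let $p=2k+q$ with integers $k\ge1$ and $q\ge2$. There are phase models $P_\beta$ with couplings at most $\beta$, and a constant $C=C(p,k)$, such that for all sufficiently large $\beta$:
\begin{enumerate}
\item[(a)] $|D(P_\beta\|U)-k\log\beta|\le C$;
\item[(b)] $L_{P_\beta}(Q)\le C$ for every phase model $Q$ whose graph has no subgraph of minimum degree at least $q$.
\end{enumerate}
Hence $D(P_\beta\|Q)\ge k\log\beta-2C$ for all such $Q$. These include all models on trees, all models of maximum degree less than $q$, and all models with fewer than $q(q+1)/2$ edges.
\end{theorem}

\begin{proof}
For $M\in\mathbb C^{k\times p}$ define $\Phi(y)=M(e^{\ii y_1},\dots,e^{\ii y_p})^\top$, viewed as a map into $\R^{2k}$. Let $\mathcal M=\Phi^{-1}(0)$. We first choose $M$ so that
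\begin{enumerate}
\item[(i)] at some point of $\mathcal M$, every $2k$ columns of the Jacobian of $\Phi$ are linearly independent;
\item[(ii)] $0$ is a regular value of $\Phi$.
\end{enumerate}
Take distinct reals $t_1,\dots,t_p$ and put $B_{lj}=t_j^l/\prod_{n\ne j}(t_j-t_n)$ for $0\le l<2k$. Each row of $B$ sums to zero, since the sum is a divided difference of order $p-1$ of a polynomial of lower degree. All maximal minors of $B$ are nonzero by Vandermonde's formula. Split the rows into two blocks $B',B''$ of size $k$. Then $M=B'+\ii B''$ satisfies (i) at $y=0$.

By the implicit function theorem, (i) persists under small changes of $M$. The map $(M,y)\mapsto\Phi(y)$ is a submersion, so (ii) holds for almost every $M$ by the parametric transversality theorem \cite[Chapter 2]{gp}. Fix an $M$ with both properties, scaled so that the entries of $M^*M$ have modulus at most $1/2$. Define
\[
\frac{dP_\beta}{dU}=\frac{e^{-\beta|\Phi|^2}}{Z_\beta}.
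\]
Expanding the square shows that this is a phase model with couplings at most $\beta$.

By (ii), compactness and the coarea formula, the measures $\beta^ke^{-\beta|\Phi|^2}dU$ converge weakly to a finite measure with a positive continuous density on the manifold $\mathcal M$. Thus $\log Z_\beta=-k\log\beta+O(1)$, and $P_\beta$ converges weakly to a law $P_\infty$ with support $\mathcal M$. Jensen's inequality gives
\[
0\le\beta\,\E_{P_\beta}|\Phi|^2\le2\log(Z_{\beta/2}/Z_\beta)=O(1).
\]
Since $D(P_\beta\|U)=-\log Z_\beta-\beta\,\E_{P_\beta}|\Phi|^2$, this proves (a).

For (b), there are finitely many graphs, so fix one of the stated kind. Let $H$ be a linear combination of $\cos\Delta_e$ and $\sin\Delta_e$ over its edges, with a coefficient vector of norm one. We claim that
\begin{equation}\label{eq:strict}
\E_{P_\infty}H<\max H.
\end{equation}
Otherwise $H$ is maximal at every point of $\mathcal M$, and its gradient vanishes there. The edges with a nonzero coefficient form a subgraph, in which some node $i$ has degree between $1$ and $q-1$. Then $\partial_iH$ is a nonzero trigonometric polynomial in a set of $q$ coordinates. By (i) and the implicit function theorem, the projection of $\mathcal M$ onto these coordinates contains an open set. A nonzero trigonometric polynomial cannot vanish on an open set, so \eqref{eq:strict} holds.

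By compactness of the unit sphere and weak convergence, there is an $\eta>0$ such that $\E_{P_\beta}H\le\max H-\eta$ for all such $H$ and all large $\beta$. These functions have a common Lipschitz constant, so $U(H\ge\max H-\eta)\ge c$ for some $c>0$ independent of $H$. Every nonuniform phase model $Q$ on the graph has exponent $tH$ for some such $H$ and some $t>0$. Therefore
\[
L_{P_\beta}(Q)=t\,\E_{P_\beta}H-\log\E_Ue^{tH}\le-\log c.
\]
The uniform model has gain zero, so (b) follows.
\end{proof}

Given $m\ge1$ with $\sqrt{2m}<p-2$, let $q$ be the smallest integer that is at least $\sqrt{2m}$ and has the parity of $p$. Theorem~\ref{thm:frustrated} then shows that every phase model with at most $m$ edges loses at least
\[
\tfrac12\big(p-2-\sqrt{2m}\big)\log\beta-O_p(1)
\]
on $P_\beta$. For $m=o(p^2)$, the coefficient of $\log\beta$ is asymptotic to that of the empty graph in \eqref{eq:benchmark}.

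\section{Discussion}\label{sec:discussion}

We have measured how far the tree and sparse approximations of \cite{perley} can be improved. Against unfrustrated models, the tree is within $c^*$ nats per oscillator, or about half a bit, and the worst-case gap then decreases in inverse proportion to the number of edges. The lower bound applies to any fitting method. For example, if $2\le d\le p/100$, Theorem~\ref{thm:lower}(a) gives an unfrustrated model on which every phase model of maximum degree $d$ loses at least $p/(5d)$ nats, however many samples are used to fit it.

The results also give a precise form to the suggestion of Perley and Coleman about offsets that disagree around cycles. The middle expression in \eqref{eq:treebound} is computed from the fitted tree alone, and any phase model whose gain exceeds it must be frustrated. Section~\ref{sec:examples} shows that the excess can be arbitrarily large. These statements concern likelihood. They do not by themselves explain the classification results in \cite{perley}.

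Several questions remain. We determine the exact constant for trees, but only the order for $m$ edges, with constants $1/10$ and $3$. Theorem~\ref{thm:upper} controls the number of edges and not the maximum degree. Its refitting steps require expectations in models with cycles, and we make no claim about their running time. Finally, Theorem~\ref{thm:frustrated} is asymptotic in $\beta$ at fixed $p$. A bound in terms of the total offset around each cycle would connect it to the unfrustrated case.

\end{document}
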